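# Worst-case results for vehicle routing with a limited fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard relaxations of the *Capacitated Vehicle Routing Problem* have been ordered by projection, but projection does not tell us how far apart their bounds can be. We measure this when at most $m$ vehicles are available and the costs, symmetric or not, satisfy the triangle inequality. As feasibility is then a bin packing problem, each bound is compared with solutions that may use some extra vehicles. We prove that:

- the set partitioning relaxation with *elementary* routes can be rounded to a solution with $(1+\varepsilon)m+O(\log m)$ vehicles at $O(\log(1/\varepsilon))$ times its value, hence to one with $m+O(\log m)$ vehicles at $O(\log m)$ times its value, and these cost factors are optimal up to a doubly logarithmic factor,
- the classical flow formulations, the rounded capacity and knapsack large multistar inequalities and the *non-elementary* set partitioning relaxation, imposed together, can underestimate the cost with $(1+\varepsilon)m$ vehicles by a factor $\Omega(\varepsilon^{-1/2})$,
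- for fixed $\varepsilon$, a randomised polynomial-time algorithm attains, in expectation, the factor $O(\log(1/\varepsilon))$ with $(1+\varepsilon)m+O_\varepsilon(1)$ vehicles,
- if routes have at most $r$ customers, for a large fixed $r$, and $O_r(m^{4/5})$ extra vehicles are allowed, the set partitioning bound is accurate to a factor $\ln r+O(\ln\ln r)$, and no polynomial-time bound has a better leading term unless $\mathcal P=\mathcal{NP}$.

The main tool is a rounding theorem for fractional partitions, which rests on the Borsuk–Ulam theorem.

**Key words.** Vehicle routing – Set partitioning – Integrality gap – Bin packing

## 1. Introduction

In the *Capacitated Vehicle Routing Problem* (CVRP), customers with known demands must be served at minimum cost by identical vehicles based at a depot. Exact algorithms for it depend on linear programming (LP) relaxations, and there are many to choose from.

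Letchford and Salazar-González [10] compared the main ones by projecting them onto the space of the arc variables. They found the *set partitioning* relaxation with elementary routes to be particularly strong, and showed that some of its strength is lost when routes may revisit customers. Further relaxations have since been placed in this order [11, 12, 17]. Results of this kind establish that one bound is at least as good as another. They leave open how much better it can be, and how close it comes to the optimum.

With an unlimited fleet and the triangle inequality, the differences are only constant factors. Tour partitioning [3, 8], together with the constant integrality gap for the travelling salesman problem [20], shows that the subtour elimination and fractional capacity inequalities already give the optimum up to a constant. Work on approximation algorithms has concentrated on this setting [4, 6, 25]. The set partitioning bound is also known to be asymptotically exact for certain random instances [5].

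The formulations in [10], however, include a bound $m$ on the number of vehicles, which is often the smallest feasible number. Tour partitioning may use about twice that many, so the above argument does not apply. The closest work that we know of is that of Twigg and Xavier [23] on *coloured bin packing*, which corresponds to routing on a star. They show that, with $1+\varepsilon$ times the minimum number of bins, each colour can be kept within $O(1/\varepsilon)$ times the number of bins it would need alone, and that this is best possible.

We show that, with a limited fleet, the formulations behave very differently from one another:

- The set partitioning bound with elementary routes is within a factor $O(\log(1/\varepsilon))$ of the cost of some solution with $(1+\varepsilon)m+O(\log m)$ vehicles. In particular, $m+O(\log m)$ vehicles suffice for a factor $O(\log m)$ (Theorem 3).
- The flow formulations of [10], the rounded capacity and knapsack large multistar inequalities, and non-elementary routes can together lose a factor $\Omega(\varepsilon^{-1/2})$. This happens on a star, even if short cycles are forbidden (Theorem 1). Elementarity thus improves the worst-case ratio exponentially.
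- For fixed $\varepsilon$, the factor $O(\log(1/\varepsilon))$ can be achieved in randomised polynomial time, in expectation, with $(1+\varepsilon)m+O_\varepsilon(1)$ vehicles (Theorem 4).
- The set partitioning bound can lose a factor of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ (Theorem 5).
- Suppose that routes have at most $r$ customers, for a large fixed $r$, and allow $O_r(m^{4/5})$ extra vehicles. Then the set partitioning bound loses at most $\ln r+\ln\ln r+O(1)$. Every polynomial-time bound loses $\ln r-O(\ln\ln r)$ in the worst case, unless $\mathcal P=\mathcal{NP}$ (Theorems 4 and 6).

Extra vehicles cannot be avoided in such statements, since the relaxation may be feasible when the instance is not. Our term $O(\log m)$ has the same order as the bound of Hoberg and Rothvoss [9] for bin packing alone, and a recent preprint [18] shows that no constant suffices there.

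Section 2 defines the bounds, and Section 3 treats the flow formulations and non-elementary routes. The rounding theorem is proved in Section 4 and applied to the CVRP in Section 5. Section 6 gives the negative results for set partitioning and for arbitrary tractable bounds. Section 7 lists what remains open.

Our notation follows [10]. The depot is vertex $0$ and the set of customers is $V_c=\{1,\dots,n\}$. Demands satisfy $0<q_i\le Q$ and cannot be split, and $q(S)=\sum_{i\in S}q_i$. A set $S$ is *feasible* if $q(S)\le Q$. The costs $c_{ij}\ge 0$ may be asymmetric, but *always satisfy the triangle inequality*, and $c_{ii}=0$. An instance is *on a tree* if the depot and customers are placed at vertices of a tree, possibly several at one vertex, and the costs are tree distances. We assume $m\ge2$ and $0<\varepsilon\le 1/2$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. In algorithmic statements the data are rational and, without loss of generality, $m\le n+1$.

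## 2. The CVRP: bounds with a limited fleet

Let $\mathrm{OPT}(k)$ denote the minimum cost of a solution with at most $k$ vehicles.

### 2.1. Elementary routes

For $S\subseteq V_c$, let $c(S)$ be the cost of a cheapest tour through the depot and $S$. By the triangle inequality, $c$ is monotone and subadditive. Put $\rho_i=c_{0i}+c_{i0}$.

A *fractional partition* of $U\subseteq V_c$ gives weights $z_S\ge0$ to the non-empty feasible subsets of $U$, so that $\sum_{S\ni i}z_S=1$ for each $i\in U$. We write $|z|=\sum_S z_S$ and $c(z)=\sum_S c(S)z_S$. The set partitioning bound is

$$\mathrm{SP}(m)=\min\{c(z): z\text{ is a fractional partition of }V_c,\ |z|\le m\}.$$

### 2.2. Flows and non-elementary routes

The other relaxations constrain an arc vector $x\ge0$ in which each customer has in- and out-degree 1 and the depot has out-degree at most $m$. As usual, $\delta^+(S)$ and $\delta^-(S)$ are the sets of arcs leaving and entering $S$. We consider four conditions, all taken from [10].

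(a) The *rounded capacity* (RC) inequalities $x(\delta^+(S))\ge\lceil q(S)/Q\rceil$ hold for all $S\subseteq V_c$.

(b) The *knapsack large multistar* (KLM) inequalities

$$x(\delta^+(S))\ge\sum_{i\in S}\Big(\alpha_i+\sum_{j\in V_c\setminus S}\alpha_j(x_{ij}+x_{ji})\Big)\tag{1}$$

hold for all $S\subseteq V_c$ and all $\alpha\ge0$ such that $\alpha(T)\le1$ for every feasible set $T$.

(c) Both *multi-commodity flow* formulations are satisfied. That is, for each customer $i$ there are unit flows $f^i$ from $0$ to $i$ and $g^i$ from $i$ to $0$, saturating $\delta^-(i)$ and $\delta^+(i)$ respectively, with $f^i+g^i\le x$ and

$$\sum_{j\in V_c\setminus\{i\}}q_j\,f^j(\delta^+(i))\le Q-q_i,\tag{2}$$

$$\sum_{j\in V_c\setminus\{i\}}q_j\big(f^i(\delta^+(j))+g^i(\delta^-(j))\big)\le Q-q_i.\tag{3}$$

(d) The vector $x$ is a non-negative combination, of total weight at most $m$, of *non-elementary routes*. These are closed walks from the depot whose demand, counted once per visit, is at most $Q$. We also forbid walks that return to a customer after $\kappa$ arcs or fewer.

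Let $\mathrm{FL}_\kappa(m)$ be the minimum of $\sum c_{ij}x_{ij}$ subject to all four conditions. The KLM inequalities include the subtour elimination and generalized large multistar inequalities. So, by [10, Proposition 2 and Theorems 4 and 5], $\mathrm{FL}_\kappa(m)$ is also at least the LP bound of the three-index, one-commodity and two-commodity formulations. Conditions (a) and (d) are the core of the bound used by Fukasawa et al. [7].

### 2.3. Dual feasible functions

We control the number of vehicles with a standard device from bin packing (see Lueker [15]). Call $\Phi:[0,Q]\to[0,1]$ *dual feasible* if $\Phi(a)+\Phi(b)\le\Phi(a+b)$ whenever $a+b\le Q$. Such a function is non-decreasing and vanishes at $0$.

For a fractional partition $z$, put $\Phi(z)=\sum_S z_S\Phi(q(S))$, so that $\Phi(z)\le|z|$. For a list $\mathcal R$ of feasible sets, $\Phi(\mathcal R)$ and $c(\mathcal R)$ are the corresponding sums over its members. Splitting a set never increases the value of $\Phi$.

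**Lemma 1.** *Let $B\ge2$, and let $\mathcal P$ be a family of disjoint feasible sets with $\Phi(\mathcal P)\le B$ for every dual feasible $\Phi$. Then their customers can be served by $B+O(\log B)$ vehicles at cost at most $c(\mathcal P)$. The assignment of sets to vehicles can be found in expected polynomial time.*

*Proof.* Regard each $S\in\mathcal P$ as an object of size $q(S)$, to be packed into bins of size $Q$. Let $\alpha$ be an optimal dual solution of the Gilmore–Gomory LP for these objects, and define

$$\Phi(t)=\max\Big\{\sum_S p_S\alpha_S:\ p\in\mathbb Z_+^{\mathcal P},\ \sum_S p_Sq(S)\le t\Big\}.$$

This function is dual feasible and $\Phi(q(S))\ge\alpha_S$, so the LP value is at most $B$. Hoberg and Rothvoss [9, Theorem 2] find, in expected polynomial time, a packing that exceeds the LP value by a term logarithmic in that value. The cost bound follows from subadditivity. □

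## 3. The CVRP: flow formulations and non-elementary routes

The following instances require each vehicle to collect many customers of one kind. Conditions (a)–(d) fail to detect that these customers are far apart.

**Theorem 1.** *Let $\kappa\ge1$ and $h\ge2$ be integers, and let $m$ be a multiple of $h$. There is an instance on a star, feasible with $m$ vehicles, such that*

$$\mathrm{FL}_\kappa(m)\le m\qquad\text{and}\qquad \mathrm{OPT}(m+s)\ge mh/4\quad\text{for all } 0\le s\le m/(18h^2).$$

*Proof.* Put $w=\kappa(h+1)+1$, $\pi_u=(h+w)^u$, $A=m\pi_{h+1}$ and $Q=3hA$. Note that $h\pi_u+w<\pi_{u+1}$ for $u\ge1$. The depot is the centre of a star with $m$ leaves, each at distance $1/2$. The customers are as follows.

- Each leaf has $h$ *items*, one of each colour $u=1,\dots,h$, with demand $A+\pi_u$.
- Each leaf has $h+1$ *strings*. A string is a fixed sequence of $\kappa$ customers of demand 1.
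- The centre has $m$ *relays* of demand 1.
- The centre has $m/h$ *keys* of each colour $u$, with demand $2hA-h\pi_u-w$.

A key, $h$ items of its colour and $w$ customers of demand 1 fill a vehicle exactly. Hence $m$ vehicles suffice, and $q(V_c)=mQ$.

*Integer solutions.* No vehicle holds two keys. Beside a key of colour $u$ there is less than $hA+\pi_{u+1}$ spare capacity. Its vehicle therefore holds at most $h$ items. If it holds exactly $h$, none has colour above $u$, and we call the vehicle *full*. A vehicle without a key holds at most $3h$ items.

Suppose that at most $m+s$ vehicles are used. Then at most $3hs$ vehicles with keys are not full, and so at most $3h^2s$ items lie outside full vehicles. Define the *shortfall* of a full vehicle as $h$ times the colour of its key, minus the sum of the colours of its items. This is non-negative. The colours of all items sum to $h$ times the sum of the colours of all keys, so the shortfalls total at most $3h^3s$.

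A full vehicle visiting at most $h/2$ leaves has at most $h/2$ items of its own colour, and thus a shortfall of at least $h/2$. There are at most $6h^2s$ such vehicles. Hence at least $m-9h^2s\ge m/2$ vehicles visit more than $h/2$ leaves each, and the cost is at least $mh/4$.

*The fractional point.* Form $m$ random circuits, ignoring capacity. Each goes from the depot to its own leaf, and visits strings and items alternately, beginning and ending with a string. It then visits a relay and a key, and returns. The orders of the strings and items, and the bijections from leaves to relays and from relays to keys, are uniform and independent. Let $x$ be the expected arc vector. Its cost is $m$, and it has the required degrees.

*Condition (d).* On each circuit, replace every item by the item of that leaf which has the colour of the circuit's key. The resulting walk has demand exactly $Q$, and returns to a customer only after $\kappa+1$ arcs or more. The colour of the key is uniform and independent of the order of the strings, so the expected arc vector is still $x$.

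*Condition (a).* Let $S\ne\emptyset$ meet $t$ leaves and contain $I$ items, $b$ relays and $d$ keys. Put $a=\max\{t,d,1\}$. Clearly $x(\delta^+(S))\ge a$. The terms $\pi_u$ in the item demands and the unit demands total less than $A$, so $q(S)<(2hd+I+1)A$. As $I\le ht$, we get $q(S)\le aQ$ unless $t=d=a$ and $I=ha$.

In that case $\lceil q(S)/Q\rceil\le\min\{a+1,m\}$, so we may assume $a<m$. Counting entries into $S$ at leaves, relays and keys gives

$$x(\delta^+(S))=x(\delta^-(S))\ge a+b(1-a/m)+a(1-b/m).$$

The right-hand side is linear in $b$. It equals $2a$ at $b=0$ and $m$ at $b=m$, so it is at least $a+1$.

*Condition (b).* Fix $\alpha$ and put $\alpha_0=0$. It suffices to find a flow $\varphi$ with net outflow $\alpha_i$ at each customer $i$ and with $\alpha_ix_{ij}\le\varphi_{ij}\le(1-\alpha_j)x_{ij}$. Summing over $S$ then gives (1), as in [10, Theorem 2].

On the arcs used before reaching a relay, let $\varphi$ be the expectation of the $\alpha$-load collected so far, taken as zero if the arc is unused. The bounds hold because the customers of one leaf, together with a relay, form a feasible set.

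Let $\bar\alpha_u$ be the average of $\alpha$ over the items of colour $u$. Let $\bar\alpha_0$ be the average, over the leaves, of the total of $\alpha$ on the strings of the leaf. Each relay receives $\bar\alpha_0+\sum_{u=1}^h\bar\alpha_u$. From a relay $i$ to a key $j$ of colour $u$, send

$$\varphi_{ij}=(\alpha_i+\bar\alpha_0+h\bar\alpha_u)/m.$$

This gives net outflow $\alpha_i$ at $i$. We have $x_{ij}=1/m$. Also $\alpha_i+\bar\alpha_0+h\bar\alpha_u+\alpha_j\le1$, since this is the expected $\alpha$-value of the feasible set consisting of $i$, $j$, the strings of a random leaf and $h$ random distinct items of colour $u$. Finally, set $\varphi_{j0}=\alpha_j+\sum_i\varphi_{ij}$, which lies in $[\alpha_j,1]$.

*Condition (c).* If $i$ is not a key, let $f^i$ and $g^i$ be the expectations of the two parts of the circuit through $i$. That circuit has a uniformly random key, so its expected demand is $Q$ and (3) holds. If $i$ is a key, send $f^i$ through one uniformly random string and one uniformly random relay, and send $g^i$ along $(i,0)$. Then $f^i+g^i\le x$, the arcs at $i$ are saturated, and (3) holds because $\kappa+1\le Q-q_i$.

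The left-hand side of (2) is zero when $i$ is a key. Otherwise, the customers $j$ that are not keys contribute at most the demand of one leaf and one relay, minus $q_i$. Each key sends at most $1/m$ through $i$, so the keys contribute at most their average demand. The total is at most $Q-q_i$. □

For small $\varepsilon$, taking $h=\lfloor(18\varepsilon)^{-1/2}\rfloor$ gives $\mathrm{OPT}((1+\varepsilon)m)=\Omega(\varepsilon^{-1/2})\,\mathrm{FL}_\kappa(m)$.

## 4. Rounding fractional partitions

Lovász [13] showed that a fractional cover $z$ by sets of size at most $r$ can be replaced by a cover with at most $(1+\ln r)|z|$ sets. Once overlaps are removed, however, the resulting parts may pack badly into vehicles. The purpose of this section is to obtain a bound of the same order while keeping the parts packable.

**Theorem 2.** *Let $r\ge2$, and let $z$ be a fractional partition of $U$ whose sets have at most $r$ elements. There is a partition $\mathcal P$ of $U$ into $O(|z|\log r)$ parts, each contained in a set of the support of $z$, such that*

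$$\Phi(\mathcal P)\le\Phi(z)+5\qquad\text{for every dual feasible }\Phi.$$

We round one binary digit at a time, as is usual in discrepancy theory [14]. A *$\Delta$-fold list* is a list of non-empty feasible sets of size at most $r$ that covers each element of $U$ exactly $\Delta$ times. We obtain one from $z$ by taking $\lfloor\Delta z_S\rfloor$ copies of each $S$ and making up the difference with singletons. If $z$ has $\sigma$ sets in its support, at most $\sigma$ singletons are added per element. By superadditivity, this list $\mathcal R$ satisfies

$$\Phi(\mathcal R)\le\Delta\,\Phi(z).\tag{4}$$

### 4.1. A topological lemma

The Borsuk–Ulam theorem states that every continuous odd map from the sphere $\mathbb S^k$ to $\mathbb R^k$ has a zero [16]. We combine it with a standard cellular approximation argument.

**Lemma 2.** *Let $P=-P$ be a polytope, let $\psi:\mathbb S^k\to P$ be odd and Lipschitz, and let $f:P\to\mathbb R^k$ be odd and continuous. Then $f$ has a zero that lies in a face of dimension at most $k$, and also lies in the smallest face containing $\psi(s)$ for some $s\in\mathbb S^k$.*

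*Proof.* If $\dim P\le k$, apply the Borsuk–Ulam theorem to $f\circ\psi$. So let $\dim P>k$. If $\psi$ takes the value $0$, the last requirement is vacuous, and we may replace $\psi$ by the restriction of an injective linear map. We can therefore assume that $\psi$ avoids $0$. Push its image radially onto the boundary of $P$.

Now treat the proper faces of dimension greater than $k$, in order of decreasing dimension. They come in disjoint pairs $F,-F$. The current image is compact and has Hausdorff dimension at most $k$, so it misses some point $p$ in the relative interior of $F$. Push its part in $F$ radially from $p$ onto the boundary of $F$, and do the same from $-p$ in $-F$. The map remains continuous and odd. Each push is Lipschitz on the compact set that it moves, so the bound on the dimension persists.

No push takes a point out of a face containing it. We end with an odd continuous map $\psi'$ into the faces of dimension at most $k$, with $\psi'(s)$ in the smallest face containing $\psi(s)$. Apply the Borsuk–Ulam theorem to $f\circ\psi'$. □

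### 4.2. Keeping most sets whole

Fix a $\Delta$-fold list $\mathcal R$ with $N$ members, where $\Delta$ is even and $U\neq\emptyset$. Note that $\Delta\le N$ and $|U|\Delta\le rN$. Define

$$k=\Big\lceil \frac N{\sqrt\Delta}\Big\rceil\le\frac{2N}{\sqrt\Delta},\qquad \theta=\Delta^{-1/12}+\sqrt{\frac{2\ln(6r\Delta)}{\Delta}},\qquad \nu=\min\{1,75\theta\}.$$

Take a variable $y_{Ri}$ for each member $R$ and each $i\in R$, and let

$$P=\Big\{y:\ -1\le y_{Ri}\le1,\quad \sum_{R\ni i}y_{Ri}=0\ \ (i\in U)\Big\}.$$

We read $y_{Ri}=1$ as keeping $i$ in $R$, and $y_{Ri}=-1$ as deleting it. A member $R$ is *whole* at $y$ if its variables all equal $1$ or all equal $-1$.

**Lemma 3.** *There is an odd Lipschitz map $\psi:\mathbb S^k\to P$ such that, at every point $\psi(s)$, all but at most $\nu N$ members are whole.*

*Proof.* If $\nu=1$, take $\psi=0$. So suppose $75\theta<1$.

We first set aside a reserve. Choose each member with probability $6\theta$. By Chernoff's bound, an element lies in fewer than $3\theta\Delta$ chosen members with probability at most $e^{-3\theta\Delta/4}\le1/(6r\Delta)\le\theta/r$. Add all members containing such an element. The expected total is at most $7\theta N$. Hence there is a sublist $\mathcal F$ of at most $7\theta N$ members covering each element at least $3\theta\Delta$ times. Let $\mathcal H=\mathcal R\setminus\mathcal F$ and

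$$K=\Big\{\chi\in[-1,1]^{\mathcal H}:\ \Big|\sum_{R\in\mathcal H,\,R\ni i}\chi_R\Big|\le\theta\Delta\ \ (i\in U)\Big\}.$$

Let $\xi\in\{-1,1\}^{\mathcal H}$ be uniform. It violates the constraint for a given element with probability at most $2e^{-\theta^2\Delta/2}\le1/(3r\Delta)$. That constraint shares variables with at most $r\Delta-1$ others. The general local lemma [1], with all parameters equal to $1/(r\Delta)$, gives

$$\Pr[\xi\in K]\ge\big(1-1/(r\Delta)\big)^{|U|}\ge e^{-2N/\Delta^2}.$$

Since $K$ is convex, Talagrand's inequality [21] gives $\Pr[\xi\in K]\,\Pr[\mathrm{dist}(\xi,K)\ge t]\le e^{-t^2/16}$, where the distance is Euclidean. With $t^2=64N\Delta^{-1/4}$, we obtain

$$\Pr[\mathrm{dist}(\xi,K)\ge t]\le\exp(-2N\Delta^{-1/4}).\tag{5}$$

Divide $\mathcal H$ into $B\le2N\Delta^{-1/4}$ blocks, each with at most $2\Delta^{1/4}$ members. For $u\in[-1,1]^B$, let $u\cdot\xi$ be the result of multiplying block $b$ of $\xi$ by $u_b$, for every $b$. When $u\in\{-1,1\}^B$, this vector is again uniform. By (5) and a union bound, we can fix $\xi$ so that $\mathrm{dist}(u\cdot\xi,K)<t$ for all these $2^B$ vectors $u$. By convexity, the same holds for all $u\in[-1,1]^B$.

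Next we use the parametrisation familiar from necklace splitting [2]. Given $s=(s_0,\dots,s_k)\in\mathbb S^k$, cut $[0,B]$ into consecutive intervals of lengths $Bs_0^2,\dots,Bs_k^2$, and give each the sign of the corresponding coordinate. Let $u_b(s)$ be the integral of this sign function over $[b-1,b]$. The map $u$ is odd and Lipschitz, and at most $k$ of its coordinates differ from $\pm1$.

Let $\chi(s)$ be the nearest point of $K$ to $u(s)\cdot\xi$. (Rothvoss [19] uses nearest points to find partial colourings.) This map is also odd and Lipschitz. At most $2k\Delta^{1/4}\le4\theta N$ coordinates of $u(s)\cdot\xi$ differ from $\pm1$. The projection moves at most $t^2/\theta^2\le64\theta N$ coordinates by more than $\theta$.

Divide each coordinate of $\chi(s)$ by $1-\theta$ and truncate it to $[-1,1]$, obtaining $\chi'$. All but at most $68\theta N$ coordinates of $\chi'$ equal $\pm1$. No coordinate has moved by more than $\theta$, so the sum at each element is at most $2\theta\Delta$ in absolute value.

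Set $y_{Ri}=\chi'_R$ for $R\in\mathcal H$. For each element $i$, cancel its sum by sharing the negative of that sum equally among the variables $y_{Ri}$ with $R\in\mathcal F$. There are at least $3\theta\Delta$ of these, so $y\in P$. The map $\psi(s)=y$ has the required properties. □

### 4.3. Halving

At a suitable zero of an odd map, the kept and deleted parts of the members have almost the same distribution of demands. Each then accounts for at most about half of $\Phi(\mathcal R)$, whichever $\Phi$ is used.

**Lemma 4.** *There is a $(\Delta/2)$-fold list $\mathcal R'$, made of subsets of members of $\mathcal R$, such that*

$$|\mathcal R'|\le\frac N2\Big(1+\nu+\frac4{\sqrt\Delta}\Big)\qquad\text{and}\qquad\Phi(\mathcal R')\le\frac{\Phi(\mathcal R)}2+\sqrt\Delta$$

*for every dual feasible $\Phi$.*

*Proof.* For $y\in P$, let $R_y$ be the random subset of $R$ that contains each $i$ independently with probability $(1+y_{Ri})/2$. Then $R_{-y}$ is distributed as $R\setminus R_y$. Let $\mu_y$ be the sum over all members $R$ of the distribution of $q(R_y)$. This measure has mass $N$, is supported on a fixed finite set, and depends continuously on $y$. Let $G_y:(0,N]\to[0,Q]$ be its non-decreasing quantile function, and put

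$$E_\Phi(y)=\int_0^N\Phi(G_y(t))\,dt=\sum_{R}\mathbb E\,\Phi(q(R_y)).$$

Superadditivity gives

$$E_\Phi(y)+E_\Phi(-y)\le\Phi(\mathcal R).\tag{6}$$

Divide $(0,N]$ into $k$ equal intervals $I_1,\dots,I_k$, and let $f_a(y)=\int_{I_a}(G_y-G_{-y})$. The map $f$ is odd and continuous. By Lemmas 2 and 3 it has a zero $y$, in a face of dimension at most $k$, at which all but at most $\nu N$ members are whole. Here we use that a variable equal to $\pm1$ at $\psi(s)$ is constant on the smallest face containing $\psi(s)$. The point $-y$ has the same three properties. We may thus assume that at least half of the whole members have all their variables equal to $-1$.

The functions $G_y$ and $G_{-y}$ are non-decreasing and have equal averages on each interval. For $t\in I_a$ with $a\le k-2$, comparison with the average on $I_{a+1}$ gives $G_y(t)\le G_{-y}(t+2N/k)$. Hence $E_\Phi(y)\le E_\Phi(-y)+2N/k$. Together with (6), this yields

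$$E_\Phi(y)\le\Phi(\mathcal R)/2+\sqrt\Delta.\tag{7}$$

Put into $\mathcal R'$ the set $\{i\in R:y_{Ri}=1\}$ for each member $R$ for which it is non-empty. This gives at most $(1+\nu)N/2$ sets. Then add $t_i$ copies of each singleton $\{i\}$, so that $i$ is covered $\Delta/2$ times.

The integer $t_i$ is the sum of $(1+y_{Ri})/2$ over the variables of $i$ that lie strictly between $-1$ and $1$. If there are $e_i>0$ such variables, then $t_i\le e_i-1$. The smallest face containing $y$ has dimension $\sum_{i:e_i>0}(e_i-1)$, so $\sum_it_i\le k$. This proves the first bound. Superadditivity gives $\Phi(\mathcal R')\le E_\Phi(y)$, so (7) proves the second. □

*Proof of Theorem 2.* Start with the $\Delta$-fold list obtained from $z$, where $\Delta$ is a power of 2 so large that the list has at most $2\Delta|z|$ members. Apply Lemma 4 until a 1-fold list, that is, a partition, remains.

The step from $\Delta$ to $\Delta/2$ increases $\Phi(\mathcal R)/\Delta$ by at most $2/\sqrt\Delta$. These increments total less than 5, so (4) gives the bound on $\Phi(\mathcal P)$.

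The same step multiplies $N/\Delta$ by at most $1+\nu+4/\sqrt\Delta$. Each step with $\Delta\le\ln r$ contributes at most $2(1+2/\sqrt\Delta)$, and the product of these factors is $O(\log r)$. Over the powers of 2 with $\Delta>\ln r$, the values of $\theta$ have a bounded sum, so the remaining product is $O(1)$. □

### 4.4. A randomised variant

The above proof does not give an efficient algorithm. The next result does, and has a sharp leading constant, but its additive error is larger. Here $\mathcal P$ consists of subsets of sets in the support of $z$.

**Proposition 1.** *Fix $r\ge3$. Let $z$ be a fractional partition of $U$ with $|z|\le m$, whose support consists of $O_r(m)$ sets of size at most $r$. In polynomial time one can sample a partition $\mathcal P$ of $U$ such that*

$$\mathbb E\,c(\mathcal P)\le(\ln r+\ln\ln r+O(1))\,c(z)\qquad\text{and}\qquad\mathbb E\sup_\Phi\big(\Phi(\mathcal P)-\Phi(z)\big)=O_r(m^{4/5}),$$

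*where $\Phi$ ranges over the dual feasible functions.*

*Proof.* Note that $|U|\le rm$ and $\sum_{i\in U}\rho_i\le r\,c(z)$. Let $\mathcal R$ be the $M$-fold list obtained from $z$. Take $M$ to be at least $r^2$ times the size of the support, and large in terms of $r$. Then $c(\mathcal R)\le(1+1/r)M\,c(z)$.

We split $\mathcal R$ into $M$ partitions of $U$, indexed by $a=1,\dots,M$. Put $t=\ln r+\ln\ln r$. *Link* each member to two distinct random indices. In addition, link each member to each index independently with probability $t/M$. For $i\in U$, the links form a bipartite graph between the $M$ members containing $i$ and the $M$ indices. Take a maximum matching in this graph, and extend it to a bijection $\beta_i$. We do this by a fixed rule, after relabelling the indices by an independent random permutation for each $i$. The whole construction is then symmetric in the indices.

Walkup [24] proved that, if each vertex on both sides chooses two distinct random neighbours, the resulting graph has a perfect matching with probability tending to 1 as $M\to\infty$. Let each index choose two of its links of the second kind at random, or two fictitious random neighbours if it has fewer than two such links. Deleting the fictitious edges shows that the expected fraction of unmatched indices is at most $(1+t)e^{-t}+o(1)\le4/r$.

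For each link $(R,a)$, give index $a$ the part $\{i\in R:\beta_i(R)=a\}$, if it is non-empty. If $\beta_i(R)=a$ but $(R,a)$ is not a link, give index $a$ the part $\{i\}$. The parts of an index partition $U$, and the parts coming from a member partition that member. Let $\mathcal P$ consist of the parts of index 1. By symmetry and (4),

$$\mathbb E\,c(\mathcal P)\le\frac{t+2}M\,c(\mathcal R)+\frac4r\sum_{i\in U}\rho_i\le(t+O(1))\,c(z),\qquad\mathbb E\,\Phi(\mathcal P)\le\frac{\Phi(\mathcal R)}M\le\Phi(z).$$

It remains to bound the fluctuations. Put $g=\lceil m^{1/5}\rceil$. The list contains $O_r(m)$ distinct sets, so only $O_r(m/g)$ elements lie in more than $g$ of them. Ignore the parts coming from members that contain such an element. The expected number of ignored parts in $\mathcal P$ is $O_r(m/g)$, and each contributes at most 1 to $\Phi(\mathcal P)$.

For an interval $I$ of the form $[b,Q]$ or $(b,Q]$, let $X_I$ count the other parts of $\mathcal P$ with demand in $I$. Write $X_I=\sum_SX_{I,S}$, according to the distinct set $S$ from which a part comes. Each term is at most $r$. It is determined by the links of the members meeting $S$ and the permutations of the elements of $S$. Two terms are therefore independent unless some member meets both sets. So each term is correlated with at most $(rg)^2$ terms, and $\mathrm{Var}\,X_I=O_r(mg^2)$.

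Choose $O(g)$ such intervals so that every $I$ lies between two of them whose expected counts differ by at most $|U|/g$. Bounding the largest of their deviations by the square root of the sum of squares gives

$$\mathbb E\sup_I|X_I-\mathbb EX_I|=O_r\big(m/g+g^{3/2}m^{1/2}\big)=O_r(m^{4/5}).$$

Every non-decreasing $\Phi$ with values in $[0,1]$ is an average of indicator functions of such intervals, so the claim follows. □

## 5. The CVRP: guarantees for set partitioning

Throughout this section, we assume that the relaxation defining $\mathrm{SP}(m)$ is feasible. Let $\rho^*=\max_i\rho_i$. The routes through any one customer have total weight 1, so $\rho^*\le\mathrm{SP}(m)$. If $\rho^*=0$, all tours are free, and Lemma 1 applied to the single customers gives the theorems below. We therefore assume $\rho^*>0$.

### 5.1. Distance classes

Theorem 2 counts parts, whereas we need to bound their cost. Put $J=\lceil\log_2m\rceil$ and $\lambda_j=2^j\rho^*/m$. Divide the customers into the classes

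$$U_0=\{i:\rho_i\le\lambda_0\},\qquad U_j=\{i:\lambda_{j-1}<\rho_i\le\lambda_j\}\quad(1\le j\le J).$$

**Lemma 5.** *For every $S\subseteq V_c$, we have $\sum_jc(S\cap U_j)\le6\,c(S)$.*

*Proof.* Let $T\subseteq U_j$, and let $T'$ lie in the classes with index at most $j-3$. We claim that

$$c(T)\le2\big(c(T\cup T')-c(T')\big).\tag{8}$$

This is clear if $T'$ is empty, so let $j\ge3$. In an optimal tour for $T\cup T'$, consider a maximal run of customers of $T$, with predecessor $v$ and successor $w$. Let $\ell$ be the length of the tour from $v$ to $w$, and let $a$ be the cost of serving the run, in the same order, on a separate tour. Then $a\le c_{0v}+\ell+c_{w0}$, and $a>\lambda_j/2\ge2(\rho_v+\rho_w)$, where $\rho_0=0$. Skipping the run saves at least

$$\ell-c_{v0}-c_{0w}\ge a-\rho_v-\rho_w\ge a/2.$$

Summing over the runs gives (8). Within each residue class of $j$ modulo 3, the inequalities (8) telescope to at most $2c(S)$. □

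**Proposition 2.** *Let $r\ge2$, and let $z$ be a fractional partition of $U\subseteq V_c$ with $|z|\le m$, whose sets have at most $r$ elements. There is a partition $\mathcal P$ of $U$ into feasible sets such that $c(\mathcal P)=O(\log r)(c(z)+\rho^*)$ and $\Phi(\mathcal P)\le\Phi(z)+5(J+1)$ for every dual feasible $\Phi$.*

*Proof.* Take a set $S$ in the support and a non-empty $T=S\cap U_j$. Remove the depot from an optimal tour for $T$, and cut the remaining path greedily into subpaths of length at most $\lambda_j$. This gives at most $1+c(T)/\lambda_j$ pieces, each of which has a tour of cost at most $3\lambda_j$. For $j\ge1$ we have $\lambda_j\le2c(T)$. By Lemma 5, the sum of $\lambda_j$ over all pieces of $S$ is therefore at most $\lambda_0+18c(S)$.

Give each piece of $S$ the weight $z_S$. We obtain a fractional partition $z^j$ of each $U\cap U_j$, with

$$\sum_j\lambda_j|z^j|\le\rho^*+18c(z)\qquad\text{and}\qquad\sum_j\Phi(z^j)\le\Phi(z).$$

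Apply Theorem 2 to each $z^j$. Every part obtained in class $j$ costs at most $3\lambda_j$. □

### 5.2. Small demands

Call a customer *small* if $q_i\le\varepsilon Q/4$, and *large* otherwise. Let $W_j$ be the set of small customers in $U_j$. Consider the following LP, in which $T$ ranges over the feasible sets of large customers, including the empty set. The variable $z_{Tj}\ge0$ represents a vehicle that serves $T$ and offers its remaining capacity to $W_j$.

$$\text{Minimise}\ \sum_{T,j}(c(T)+\lambda_j)\,z_{Tj}\tag{9}$$

subject to

$$\sum_{j}\sum_{T\ni i}z_{Tj}=1\quad(i\text{ large}),\qquad\sum_T(Q-q(T))\,z_{Tj}\ge q(W_j)\quad(0\le j\le J),\qquad\sum_{T,j}z_{Tj}\le m.$$

Its value is at most $4\,\mathrm{SP}(m)$. To see this, take a set $S$ from an optimal set partitioning solution, and let $T$ be its set of large customers. Share its weight among the variables $z_{Tj}$ in proportion to $q(S\cap W_j)$, using $j=0$ if $S=T$. The constraints hold, and each variable used has cost at most $3c(S)+\lambda_0$.

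Take a basic optimal solution of (9), and put $z'_T=\sum_jz_{Tj}$ for $T\ne\emptyset$. Then $z'$ is a fractional partition of the large customers, with $|z'|\le m$ and $c(z')\le4\,\mathrm{SP}(m)$. Its sets have at most $4/\varepsilon$ elements, and there are $O(m/\varepsilon)$ of them. For fixed $\varepsilon$, it can be computed in polynomial time.

**Proposition 3.** *Let $\mathcal P$ be a partition of the large customers into feasible sets, with $\Phi(\mathcal P)\le\Phi(z')+E$ for every dual feasible $\Phi$. Then there is a CVRP solution with at most $(1+\varepsilon/2)m+O(E+\log m)$ vehicles and cost at most $c(\mathcal P)+O(\mathrm{SP}(m))$. For fixed $\varepsilon$, it can be found from $\mathcal P$ in expected polynomial time.*

*Proof.* Svensson, Tarnawski and Végh [20] proved that the asymmetric travelling salesman problem has a constant-factor approximation algorithm, relative to the cheapest circulation with at least one unit leaving every non-empty proper vertex subset. The arc vector of a set partitioning solution is such a circulation. Hence $c(V_c)=O(\mathrm{SP}(m))$. By Lemma 5, we can compute tours for the sets $W_j$ of total cost $O(\mathrm{SP}(m))$.

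Fix $j$ and put $\tau=\sum_Tz_{Tj}$. Let $G:(0,\tau]\to[0,Q]$ be the non-increasing step function that takes the value $Q-q(T)$ on an interval of length $z_{Tj}$, for each $T$. Define $b_0=Q$ and $b_t=G(t)$ for $t=1,\dots,\lfloor\tau\rfloor$. By monotonicity and superadditivity,

$$\sum_tb_t\ge q(W_j)\qquad\text{and}\qquad\sum_t\Phi(b_t)\le1+\sum_Tz_{Tj}\big(1-\Phi(q(T))\big).\tag{10}$$

Lay out the customers of $W_j$ on a line in tour order, as consecutive intervals of lengths $q_i$. From the same starting point, lay out intervals of lengths $b_t$. The customers lying within the $t$-th interval form a part of demand at most $b_t$. At most $\tau$ customers straddle an endpoint, and we call these *loose*. Separating the parts and the loose customers takes at most $2\tau$ cuts of the tour, each costing at most $2\lambda_j$. By (9), the cuts for all classes cost $O(\mathrm{SP}(m))$.

By (10), the value of any $\Phi$ on these parts and $\mathcal P$ together is at most $m+E+J+1$. Lemma 1 places them in $m+O(E+\log m)$ vehicles. Now add the loose customers one by one, opening a new vehicle only when necessary. If one is opened, all vehicles but the last carry more than $(1-\varepsilon/4)Q$. As $q(V_c)\le mQ$, there are then at most $(1+\varepsilon/2)m+1$ vehicles. The cost bound follows from subadditivity. □

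### 5.3. The guarantees

**Theorem 3.** *There is an absolute constant $C$ such that, if the costs satisfy the triangle inequality and the set partitioning relaxation is feasible with $m\ge2$ vehicles, then*

$$\mathrm{OPT}\big((1+\varepsilon)m+C\log m\big)\le C\log(1/\varepsilon)\,\mathrm{SP}(m)\qquad(0<\varepsilon\le1/2),$$

$$\mathrm{OPT}(m+C\log m)\le C\log m\cdot\mathrm{SP}(m).$$

*If no feasible set has more than $r\ge2$ customers, then also*

$$\mathrm{OPT}(m+C\log m)\le C\log r\cdot\mathrm{SP}(m).$$

*Proof.* For the first inequality, apply Proposition 2 to $z'$ with $r=\lfloor4/\varepsilon\rfloor$, and then Proposition 3 with $E=5(J+1)$. The second is the case $\varepsilon=1/m$. For the third, apply Proposition 2 to an optimal set partitioning solution, and then Lemma 1. □

**Theorem 4.** *Under the hypotheses of Theorem 3 on the costs and the relaxation, there are randomised algorithms with expected polynomial running time and the following guarantees, each of which holds in expectation.*

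1. *For fixed $\varepsilon$: at most $(1+\varepsilon)m+O_\varepsilon(1)$ vehicles, and cost $O(\log(1/\varepsilon))\,\mathrm{SP}(m)$.*
2. *For fixed $r\ge3$, if no feasible set has more than $r$ customers: at most $m+O_r(m^{4/5})$ vehicles, and cost at most $(\ln r+\ln\ln r+O(1))\,\mathrm{SP}(m)$.*

*Proof.* For part 1, apply Proposition 1 to $z'$, and then Proposition 3. Note that $O_\varepsilon(m^{4/5})\le\varepsilon m/2+O_\varepsilon(1)$. For part 2, the set partitioning LP has polynomial size. Apply Proposition 1 to a basic optimal solution, whose support has at most $n+1\le rm+1$ sets, and then Lemma 1. □

In part 2, Markov's inequality shows that the cost is at most $1+1/\ln r$ times its mean with probability at least $1/(1+\ln r)$. The number of vehicles in excess of $m$ is non-negative and has mean $O_r(m^{4/5})$. So, after adjusting the constants, both bounds hold for a single solution.

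## 6. The CVRP: limits of set partitioning and other bounds

### 6.1. Encoding constraints in the demands

Both negative results use the familiar idea of writing vectors as digits. We need a version that tolerates extra vehicles.

Let $h\ge2$ and $D,W\ge1$ be integers. Suppose that we have $mh$ customers, called *items*, divided into $m$ groups of size $h$. Each item $i$ has a *label* $a(i)\in\{0,\dots,W\}^D$. For each group, add a *key* customer at the depot, whose *target* is the sum of the labels in the group. A vehicle is *exact* if it holds one key and $h$ items whose labels sum to the target of that key.

**Lemma 6.** *There are integer demands and a capacity $Q=3h(hW+1)^D$ with the following properties. Every exact vehicle is feasible, and no feasible set has more than $3h$ customers. In any solution with at most $m+s$ vehicles, all but at most $s(4hW)^{D+2}$ items are in exact vehicles.*

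*Proof.* Let $\langle a\rangle$ be the number with digits $a_1,\dots,a_D$ in base $hW+1$, most significant first, and put $A=(hW+1)^D$. Give item $i$ the demand $A+\langle a(i)\rangle$, and a key with target $a$ the demand $2hA-\langle a\rangle$. An exact vehicle then has load $Q$. No vehicle holds two keys or more than $3h$ customers, and a vehicle with a key holds at most $h$ items.

Prefix a coordinate $0$ to all vectors, equal to $1$ for labels and to $h$ for targets. In a vehicle with a key, the sum of the labels is now lexicographically at most the target. Let $b_d$ count the vehicles that have no key or miss their target in one of the coordinates $0,\dots,d$. Thus $b_{-1}\le s$.

In coordinate $d$, the differences between label sum and target add up to zero over all vehicles, where a missing key has target zero. A vehicle counted by $b_{d-1}$ has difference at most $3hW$. Any other vehicle has difference at most $0$, and at most $-1$ if it is counted by $b_d$. Hence $b_d\le(1+3hW)b_{d-1}$, and $b_D\le s(4hW)^{D+1}$. Each of these vehicles holds at most $3h$ items. □

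Below, a *dummy* is an item at the depot with label zero.

### 6.2. The integrality gap

**Theorem 5.** *For every sufficiently small $\varepsilon$ there is an integer $L\le1/\varepsilon$ such that, for each positive multiple $m$ of $L$, some instance on a tree is feasible with $m$ vehicles and satisfies*

$$\mathrm{OPT}((1+\varepsilon)m)\ge\Omega\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)\,\mathrm{SP}(m)>0.$$

*Proof.* Let $k$ be the largest even integer not exceeding $\varepsilon^{-1/68}$, and put $\Delta=\lfloor\ln k/(3\ln\ln k)\rfloor$. Consider the integer points $(x,y)$ with $1\le x\le k$ and $1\le y\le k^2$. Consider also the $L=2k^3$ lines $y=ax+b$ with integers $1\le a\le k$ and $-k^2<b\le k^2$. Each point lies on $k$ lines, and each line contains at most $k$ points.

A random *site* is obtained by choosing each line independently with probability $1/k$, and keeping the points that lie on at least $\Delta$ chosen lines. Fix a family $\mathcal K$ of at most $L/8$ lines. Call a site *hard* for $\mathcal K$ if its points cannot be covered by fewer than $k^2/8$ lines of $\mathcal K$. We claim that this has probability $1-o(1)$ as $k\to\infty$, uniformly in $\mathcal K$.

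The lines of $\mathcal K$ have at most $k^4/4$ incidences with points. So we can mark $k^3/2$ points, and designate for each of them $k/2$ lines through it that are not in $\mathcal K$. Let $Y$ be the set of marked points for which at least $\Delta$ designated lines are chosen. Each marked point belongs to $Y$ with the same probability $p$, and for large $k$,

$$p\ge\binom{k/2}{\Delta}k^{-\Delta}(1-1/k)^{k/2}\ge\tfrac12(2\Delta)^{-\Delta}\ge k^{-1/2}.$$

Along a line of $\mathcal K$ these events are independent. By Chernoff's bound, with probability $1-o(1)$ no line of $\mathcal K$ contains more than $2pk$ points of $Y$. Each event is correlated with at most $k^2$ events, so Chebyshev's inequality gives $|Y|\ge pk^3/4$ with probability $1-o(1)$. The claim follows.

Take $L$ independent sites. For fixed $\mathcal K$ and large $k$, the probability that fewer than half of them are hard is at most $4^{-L}$. There are at most $2^L$ families $\mathcal K$. Also, with probability at least $1/2$, at most $4k^2L$ lines are chosen in total. We can therefore fix $L$ sites that satisfy this last bound, and of which at least half are hard for each $\mathcal K$.

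A *branch* consists of a stem of length $k^2/2$ leaving the depot, with $L$ leaves attached to its end by edges of length $1/2$. Each leaf represents one site, and has an item with label $(1,x,y,x^2,xy,y^2)$ for each point $(x,y)$ of the site. Each item selects $\Delta$ of the lines that pass through its point and were chosen for its site. Let $P_\ell$ be the set of items selecting $\ell$, so that $|P_\ell|\le h:=kL$.

Write $m=LM$, and take $\Delta M$ identical branches. For each line $\ell$, form $M$ groups, each made of one copy of every item of $P_\ell$, padded to size $h$ with dummies. This uses every item exactly once. Apply Lemma 6 with $D=6$ and $W=k^4$.

For each key of a line $\ell$ and each branch, take the route serving that key, its dummies and the copy of $P_\ell$ in that branch. Give it weight $1/(\Delta M)$. These routes are exact and form a fractional partition of total weight $m$. Hence

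$$\mathrm{SP}(m)\le M(k^2L+4k^2L)=5k^2LM.$$

Now consider an exact vehicle whose key belongs to the line $y=ax+b$. The sum of $(y-ax-b)^2$ over its items other than dummies is a linear function of the sum of the labels, so it is zero. Thus all these items lie on the line.

Suppose that all items of a branch are in exact vehicles, and let $\mathcal K$ be the family of lines of those vehicles. If $|\mathcal K|>L/8$, travel on the stem costs at least $k^2L/8$. Otherwise, travel to the hard leaves costs at least $k^2L/16$.

With $(1+\varepsilon)m$ vehicles, Lemma 6 shows that at most $\varepsilon m(8k^8)^8\le 2^{25}M/k\le\Delta M/2$ branches have an item in a vehicle that is not exact. The cost is therefore at least $\Delta k^2LM/32\ge(\Delta/160)\,\mathrm{SP}(m)$. Finally, $\mathrm{SP}(m)>0$ because hard sites are non-empty. □

Taking $m$ of order $\varepsilon^{-2}$ gives a ratio $\Omega(\log m/\log\log m)$, even with about $\sqrt m$ extra vehicles. So the first two cost factors in Theorem 3 are optimal up to a doubly logarithmic factor.

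### 6.3. Bounds computable in polynomial time

We use the following result of Trevisan [22], in the gap form given by its proof. For each large fixed $h$, consider set cover instances whose sets have at most $h$ elements. Given an integer $t$, it is $\mathcal{NP}$-hard to distinguish those with a cover of size at most $t$ from those in which every cover has size at least $(\ln h-O(\ln\ln h))t$.

**Theorem 6.** *Fix $0<\gamma<1$ and a sufficiently large $r$. Consider instances on a star that are feasible with $m$ vehicles, and in which no feasible set has more than $r$ customers. Given such an instance and a number $Z>0$, it is $\mathcal{NP}$-hard to distinguish between*

$$\mathrm{OPT}(m)\le Z\qquad\text{and}\qquad\mathrm{OPT}(m+m^{1-\gamma})\ge(\ln r-O(\ln\ln r))\,Z.$$

*Proof.* Put $h=\lfloor r/3\rfloor$. Take a set cover instance as above, with elements $1,\dots,N$, family $\mathcal S$ and optimum $t^*$. For each set of $\mathcal S$, form $M$ groups. Each has one item with label $(e,e^2,\dots,e^h)$ for every element $e$ of the set, and is padded to size $h$ with dummies. Apply Lemma 6 with $m=M|\mathcal S|$, $D=h$ and $W=N^h$.

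The depot is the centre of a star with $M$ leaves at distance $1/2$. Each leaf receives one item for each element, and all other customers are at the depot.

We can serve each leaf with $t^*$ exact vehicles, one for each set of an optimal cover, and fill all unused places with items from the depot. Hence $\mathrm{OPT}(m)\le Mt^*$.

Conversely, the first $h$ power sums determine a multiset of $h$ numbers. An exact vehicle therefore carries only elements of the set belonging to its key. So a leaf served entirely by exact vehicles is visited at least $t^*$ times, and

$$\mathrm{OPT}(m+m^{1-\gamma})\ge\big(M-m^{1-\gamma}(4hN^h)^{h+2}\big)\,t^*.$$

As $h$ and $\gamma$ are fixed, a polynomially bounded $M$ makes the right-hand side at least $(1-1/r)Mt^*$. Set $Z=Mt$. □

Suppose that $\mathrm{LB}\le\mathrm{OPT}(m)$ is computable in polynomial time, and that $\mathrm{OPT}(m+m^{1-\gamma})\le\beta\cdot\mathrm{LB}$ on these instances whenever $m$ is large. Unless $\mathcal P=\mathcal{NP}$, Theorem 6 forces $\beta\ge\ln r-O(\ln\ln r)$, since otherwise comparing $\mathrm{LB}$ with $Z$ would separate the two cases. For $\gamma<1/5$, the set partitioning bound attains this leading term, by Theorem 4 and the remark after it.

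## 7. Conclusion

Under the triangle inequality, a limit on the fleet separates relaxations that would otherwise be within a constant factor of each other. With a fraction $\varepsilon$ of spare vehicles in a large fleet, the loss is polynomial in $1/\varepsilon$ for the relaxations of Subsection 2.2 on some instances, but never more than logarithmic for elementary routes. When routes have bounded length and vehicles are numerous, no tractable bound improves on the leading term for set partitioning, unless $\mathcal P=\mathcal{NP}$. This gives worst-case support to the view, expressed in [10], that column generation is especially well suited to that situation. Our bad instances are contrived, though, and the constant in Theorem 3 is very large.

Three questions remain. The first is whether the solutions with $m+O(\log m)$ vehicles, for which we have only an existence proof, can be found in polynomial time. The second is whether the doubly logarithmic gap between Theorems 3 and 5 can be closed. The third is how relaxations that enforce elementarity only within small neighbourhoods behave, as Theorem 1 does not cover them.
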